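# Gaussian Sketches at the Cost of Sparse Ones via Corrected Row Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian sketch of a matrix $A\in\mathbb R^{N\times d}$ has an exactly known law, which supports finite-sample inference and privacy guarantees, but it is slow to compute. Sparse sketches are fast but have a different law. The best known input-sparsity simulation of an $m$-row Gaussian sketch takes time $O(\mathrm{nnz}(A))+\tilde O(m^{3/2}d^3)$ at constant total variation error. The faster sparse constructions were known to give only sub-Gaussian rows. We close this gap: the Gaussian sketch can be simulated to total variation error $\delta$ in time $\tilde O(\mathrm{nnz}(A)+d^\omega+md^2)$, with polylogarithmic dependence on $1/\delta$. The method corrects row sampling with a second, smaller sample, whose multipliers cancel the non-Gaussian error to all orders. It also samples from the Gaussian with the inverse covariance. Finally, we determine up to logarithmic factors how many samples from an unknown distribution with leverage $O(d)$ are needed to produce $m\ge d$ Gaussian vectors with the same second moments.

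## 1 Introduction

Sketching replaces a tall data matrix $A\in\mathbb R^{N\times d}$ by a random matrix with $m\ll N$ rows. The reference example is the Gaussian sketch $GA$, where $G\in\mathbb R^{m\times N}$ has independent standard normal entries. Whatever the data,
$$GA\sim\mathcal N(0,A^TA)^{\otimes m}.$$
Sketched least squares therefore has exact $t$ and $F$ statistics (Ahfock et al., 2021), and the sketch of a suitably regularized matrix is differentially private (Blocki et al., 2012). These facts use the whole law of $GA$. They do not follow from approximate preservation of norms.

The obstacle is computation. Multiplying by $G$ costs $m\cdot\mathrm{nnz}(A)$, and forming $A^TA$ costs $Nd^{\omega-1}$ for dense data. Two partial remedies are known. Kapralov, Potluru and Woodruff (2016) simulate $GA$ to constant total variation error in time $O(\mathrm{nnz}(A))+\tilde O(m^{3/2}d^3)$. Dereziński (2023) needs only $\tilde O(\mathrm{nnz}(A)+md^2)$ time for $m\ge d$, but the guarantee is closeness to *some sub-Gaussian* design.

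This paper shows that the Gaussian law itself is available at the second cost, and to high accuracy.

### 1.1 Motivation

Let $X$ be a randomly sampled and rescaled row, so that $M=\mathbb E XX^T=A^TA$. A natural imitation of one row of $GA$ is $Z=n^{-1/2}\sum_{i\le K}g_iX_i$, with $K\sim\mathrm{Poisson}(n)$ and standard normal $g_i$. Writing $u=\langle X,\xi\rangle$,
$$\log\mathbb Ee^{i\langle\xi,Z\rangle}=n\,\mathbb E\big(e^{-u^2/2n}-1\big)=-\tfrac12\xi^TM\xi+\frac{\mathbb Eu^4}{8n}-\cdots.\tag{1}$$
The first observation is that the excess in (1) decays only polynomially and accumulates over coordinates and rows. Averaging alone can require $d^{3/2}m^{1/2}$ sampled rows for each output row (Proposition 3.1).

The second observation is that, given the $X_i$, the vector $Z$ is Gaussian with a known covariance close to $M$. This leaves room to remove a small rank-one term in the direction of a fresh row $X'$, and then to add $X'$ back with a *non-Gaussian* multiplier. One can solve for the multiplier law that cancels the whole excess in (1). The solution does not depend on the data. It is a signed density, but its negative part is exponentially small.

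**Notations.** We write $|v|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $D_{\rm TV}$ for total variation distance. The $\mathcal N(0,v)$ density is $\varphi_v$. The letters $c,C$ denote positive absolute constants, and $\delta\in(0,1/2]$. The notation $\tilde O$ hides powers of the logarithms of the size parameters and of $1/\delta$. Square matrices of size $d$ can be multiplied in time $O(d^\omega)$, where $2<\omega\le3$. Real arithmetic, elementary functions, and scalar uniform and normal draws have unit cost.

### 1.2 Contributions and Organization

We introduce **Cor**rected **Samp**ling (CorSamp) and use it in four ways.

**Gaussianization.** Suppose $X^TM^{-1}X\le R$, with $M$ unknown. From $O(R\log^3(R/\delta))$ copies of $X$, CorSamp produces a vector within $\delta$ of $\mathcal N(0,M)$. The law of $X$ may be discrete. The formal result is Theorem 3.1.

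**Sketching.** If every row of $A$ has at most $s\le d$ nonzero entries, then $GA$ can be simulated within $\delta$ in time
$$\tilde O\big(\mathrm{nnz}(A)+(m+d)d^{\omega-1}+mds\big).$$
For $m=d$ and dense rows, the additive term falls from $d^{4.5}$ to $d^3$. The dependence on $1/\delta$ falls from polynomial to polylogarithmic. See Theorem 4.2.

**Inverse covariance.** The same time bound holds for $\mathcal N(0,(A^TA)^{-1})^{\otimes m}$. On a graph, after nearly linear preprocessing, each draw of the Gaussian free field costs time nearly linear in the number of *vertices*. See Theorem 4.1 and Remark 4.2.

**Sample size.** Let $\kappa$ bound the variance of normalized quadratic forms in $X$. For leverage $R=2d$ and $m\ge d$, the number of samples needed to produce $m$ Gaussian vectors is
$$\tilde\Theta\big(\kappa m+d\sqrt m\big).$$
The upper and lower bounds are Theorems 5.1 and 5.2.

All proofs are in Appendix A.

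## 2 Relations to the Literature

Sparse subspace embeddings preserve norms on the column space of $A$ in input-sparsity time (Clarkson and Woodruff, 2013; Cohen, 2016; Chenakkod et al., 2024). They do not reproduce the law of $GA$. Ahfock et al. (2021) prove asymptotic normality for some fast sketches with $m$ and $d$ fixed.

The two closest works were described above. Kapralov et al. (2016) apply CountSketch with $\tilde O(d^2\sqrt m)$ rows, followed by a dense Gaussian matrix. Their map is oblivious to $A$, which ours is not, and their cost is polynomial in $1/\delta$. Dereziński (2023) analyzes the leverage score sparsified embeddings of Dereziński et al. (2021), in which each output row averages $\tilde O(d)$ sampled rows. We sample the same number of rows, up to logarithms, and reach the Gaussian law.

For inverse covariances, Cheng et al. (2015) sample Gaussian graphical models with diagonally dominant precision matrices in time nearly linear in the number of edges. Replacing the graph by one fixed sparsifier does not give our result: a relative spectral error $\epsilon$ can cause total variation error of order $\min\{1,\epsilon\sqrt d\}$. Chen et al. (2026) give high-accuracy log-concave samplers from stochastic gradients. Their bound is quadratic in the norm of the gradient noise, which here corresponds to about $d^2$ sampled rows per draw.

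Several of our ingredients have precedents.

- Subtracting an estimated covariance from injected Gaussian noise appears in stochastic gradient Langevin dynamics (Vollmer et al., 2016; Das et al., 2023), where it removes the leading error term.
- Poisson randomization for unbiased exponentials is classical (Wagner, 1988).
- Lou et al. (2025) build reductions between statistical models from signed kernels with small negative parts.
- Liang and Su (2019) compare a mini-batch recursion with a Gaussian recursion in total variation by accumulating one-step errors, which they bound with the entropic central limit theorem. Theorems 4.1 and 5.1 use this stepwise comparison, with Theorem 3.1 as the one-step bound.
- The ideal recursion in Theorem 4.1 is a matrix-splitting sampler (Fox and Parker, 2017).

## 3 Gaussianization via Corrected Sampling

Suppose we can draw independent copies of a pair $(X,y)\in\mathbb R^d\times\mathbb R$. The moments $M=\mathbb EXX^T$ and $\mu=\mathbb E\,yX$ are unknown. We are given a symmetric matrix $\Sigma_0$ and a sign $\sigma\in\{-1,0,1\}$, and the target is
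$$\mathcal N(\mu,\Gamma),\qquad\Gamma=\Sigma_0+\sigma M.$$
Sketching is the case $y=0$, $\Sigma_0=0$, $\sigma=1$. The other cases are used in Sections 4 and 5. We make two assumptions.

**(A.1)** Domination: $\Gamma\succ0$ and $M\preceq\Gamma$.

**(A.2)** Bounded leverage: for a known $R\ge1$, almost surely $X^T\Gamma^{-1}X\le R$ and $y^2\le R$.

Fix sufficiently large absolute constants, in the order $C_1,C_2,C_0$, and set
$$L=C_0\log(2dR/\delta),\qquad r=C_1RL,\qquad n=C_2rL^2,\qquad\varepsilon=4\sigma r/n.$$
Define
$$q_y(z)=\Big(1+\frac{2yz}{\sqrt r}\Big)\varphi_1(z)-\frac nr\Big[\varphi_{1+\varepsilon}(z)-\varphi_1(z)-\frac\varepsilon2(z^2-1)\varphi_1(z)\Big].\tag{2}$$
By Lemma A.1, $0\le q_y\le2\varphi_1$ on $[-2\sqrt L,2\sqrt L]$. Let $\bar q_y$ be the normalized restriction of $q_y$ to this interval. Rejection sampling from $\varphi_1$ draws from $\bar q_y$ in constant expected time.

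**CorSamp.**

1. Draw $K\sim\mathrm{Poisson}(n)$ and $K'\sim\mathrm{Poisson}(r)$ independently.
2. Draw independent samples $X_1,\dots,X_K$ and $(X'_1,y'_1),\dots,(X'_{K'},y'_{K'})$. Given these, draw independent multipliers $\zeta_j\sim\bar q_{y'_j}$.
3. Output a draw from $\mathcal N(\hat b,\hat C)$, where
$$\hat b=\frac1{2\sqrt r}\sum_{j\le K'}\zeta_jX'_j,\qquad\hat C=\Sigma_0+\frac\sigma n\sum_{i\le K}X_iX_i^T-\frac1{4r}\sum_{j\le K'}X'_jX_j'^T.\tag{3}$$

The algorithm outputs $0$ instead if $K+K'>2(n+r)$ or if $\hat C$ is not positive semidefinite.

**Theorem 3.1 (Gaussianization).** *Under (A.1) and (A.2), CorSamp uses $O(R\log^3(2dR/\delta))$ samples, and its output $Z$ satisfies*
$$D_{\rm TV}\big(\mathrm{law}(Z),\mathcal N(\mu,\Gamma)\big)\le\delta.$$
*Moreover, $\Gamma/2\preceq\hat C\preceq2\Gamma$ with probability at least $1-\delta$.*

**Remark 3.1.** The algorithm does not learn the target. When $R=O(d)$ it sees $\tilde O(d)$ samples, whereas learning $\mathcal N(0,M)$ in total variation takes order $d^2/\delta^2$. The guarantee holds after averaging over the samples, so each output uses fresh ones.

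**Remark 3.2.** Let $X$ be a random feature, bounded by one, evaluated at $d$ inputs. Then $M$ is a kernel matrix. Taking $\Sigma_0=\lambda I$ and $\sigma=1$ gives a draw from the Gaussian process with noise variance $\lambda$, using $\tilde O(1+d/\lambda)$ features. Up to logarithms, this is the number that Avron et al. (2017) use for a constant-factor spectral approximation.

The next result shows what happens without the correction. Its example arises from row sampling when $A$ consists of stacked, rescaled copies of the identity.

**Proposition 3.1 (Plain averaging).** *Let $k\ge d\ge6$, and let $X$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. Let $Y$ have $m$ independent rows of the form $k^{-1/2}\sum_{i\le k}g_iX_i$, with independent standard normal $g_i$. If $Y$ is within total variation distance $1/2$ of $\mathcal N(0,I)^{\otimes m}$, then $k\ge c\,d^{3/2}m^{1/2}$.*

## 4 Fast Gaussian Sketches

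Throughout this section, $A$ has full column rank, no zero rows, and at most $s$ nonzero entries per row. We first assume that a constant-factor preconditioner is available.

**Theorem 4.1 (Cost per draw).** *Suppose that $\frac12I\preceq B^TA^TAB\preceq I$, and that $B$, $B^T$ and $B^{-T}$ can each be applied to a vector in time $T\ge d$. Let $\Sigma$ be either $A^TA$ or $(A^TA)^{-1}$. After preprocessing in time $\tilde O(\mathrm{nnz}(A)+T)$, one can generate $m$ vectors, each in expected time $\tilde O(ds+T)$, whose joint law is within total variation distance $\delta$ of $\mathcal N(0,\Sigma)^{\otimes m}$.*

A sparse embedding supplies the preconditioner, which gives the main result.

**Theorem 4.2 (Gaussian sketch).** *Given $A$, $m$ and $\delta$, one can generate $Y\in\mathbb R^{m\times d}$ with*
$$D_{\rm TV}\big(\mathrm{law}(Y),\mathrm{law}(GA)\big)\le\delta$$
*in expected time $\tilde O(\mathrm{nnz}(A)+(m+d)d^{\omega-1}+mds)$. The same bound holds for the target $\mathcal N(0,(A^TA)^{-1})^{\otimes m}$.*

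**Remark 4.1.** Every probability statement about $GA$ holds for $Y$ up to an additive $\delta$. For example, a confidence set with exact coverage $1-\alpha$ under the Gaussian sketch has coverage within $\delta$ of $1-\alpha$. If a mechanism that releases a Gaussian sketch is $(\epsilon,\delta_0)$-differentially private, then its simulated output is $(\epsilon,\delta_0+(1+e^\epsilon)\delta)$-differentially private. Privacy calls for very small $\delta$, so the polylogarithmic dependence matters here.

**Remark 4.2.** Let $A$ be the weighted incidence matrix of a connected graph with one column deleted. Then $s=2$, and $\mathcal N(0,(A^TA)^{-1})$ is the Gaussian free field pinned at the deleted vertex. Spectral sparsification (Spielman and Srivastava, 2011), followed by approximate Cholesky factorization (Kyng and Sachdeva, 2016), runs in nearly linear time. It gives a constant-factor approximation of the Laplacian whose triangular factor has $\tilde O(d)$ nonzero entries. Pinning the last pivot yields $T=\tilde O(d)$, so each draw costs $\tilde O(d)$, however dense the graph is. Subtracting a constant from the draw pins it at any other vertex.

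## 5 Optimal Sample Size

Repeating CorSamp produces $m$ Gaussian vectors from $\tilde O(mR)$ samples. We now ask when the outputs can share samples.

Let $\mathcal P(\kappa,R)$ be the class of laws of $X$ with $M\succ0$ whose whitened vector $W=M^{-1/2}X$ satisfies
$$|W|^2\le R,\qquad\mathrm{Var}(W^THW)\le\kappa\|H\|_F^2\quad\text{for all symmetric }H.$$
Necessarily $R\ge d$. The second condition always holds with $\kappa=R$, because $(W^THW)^2\le R\,W^TH^2W$. It holds with $\kappa=O(1)$ if $W$ has independent centered coordinates with bounded fourth moments.

**Theorem 5.1 (Sharing samples).** *Let $m\ge d$. There is a polynomial-time algorithm that, for every law in $\mathcal P(\kappa,R)$, uses $\tilde O(\kappa m+R\sqrt m)$ samples and has output within total variation distance $\delta$ of $\mathcal N(0,M)^{\otimes m}$.*

**Theorem 5.2 (Lower bounds).** *Let $6\le\kappa\le d$. Suppose an algorithm uses $n$ samples and, for every law in $\mathcal P(\kappa,2d)$, has output within total variation distance $1/10$ of $\mathcal N(0,M)^{\otimes m}$.*

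1. *If $\kappa m\ge1600$, then $n\ge c\,\kappa m$.*
2. *If $m\ge d\ge C$, then $n\ge c\,d\sqrt{m/\log d}$.*

**Remark 5.1.** Taking $\kappa=d$ shows that, for large $d$ and every $m$, the cost of $\tilde O(d)$ samples per output is optimal under bounded leverage alone. When $\kappa=O(1)$ there are two regimes. Up to logarithms, $n$ samples yield $(n/d)^2$ Gaussian vectors if $d^{3/2}\le n\le d^2$, and $n$ Gaussian vectors if $n\ge d^2$.

## 6 Further Discussions

The term $md^2$ is also the cost of the textbook sampler when a Cholesky factor of $A^TA$ is given for free. For sparse rows, $s\le d^{\omega-2}$, Theorem 4.2 matches even the fast-multiplication version of that sampler when $m\ge d$. For dense rows and $N\ll md$, we do not know whether $md^2$ can be reduced to $md^{\omega-1}$. Our lower bounds concern samples, not running time.

The sampler depends on $A$ through a preconditioner and needs access to rows, so it does not replace an oblivious linear sketch in turnstile streams. Total variation bounds also do not transfer expectations of unbounded statistics without a further tail estimate. We have not optimized the logarithmic factors or analyzed finite precision.

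## A Technical Proofs

### A.1 Proof of Theorems

**Proof of Theorem 3.1.** The algorithm commutes with invertible linear changes of coordinates. We may therefore assume $\Gamma=I$, so that $M\preceq I$ and $|X|^2\le R$. The cutoff on $K+K'$ is triggered with probability at most $e^{-r/3}$, and we ignore it until the end.

*Interpolation.* Let the two kinds of samples arrive on $[0,1]$ as independent Poisson processes with rates $n$ and $r$. Let $b_t,C_t$ be the quantities in (3) computed from the arrivals up to time $t$. Define the random measure
$$\nu_t=\mathcal N(\mu_t,\Gamma_t),\qquad\mu_t=b_t+(1-t)\mu,\qquad\Gamma_t=C_t+(1-t)\sigma M.$$
Then $\nu_0$ is the target, and $\nu_1=\mathcal N(\hat b,\hat C)$.

*Stopping.* Let $S_t=n^{-1}\sum X_iX_i^T$ and $S'_t=r^{-1}\sum X'_jX_j'^T$, summed over the arrivals up to time $t$. Then
$$\Gamma_t=I-\tfrac t4M+\sigma(S_t-tM)-\tfrac14(S'_t-tM).$$
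Let $\tau$ be the first time at which $\|S_t-tM\|$ or $\|S'_t-tM\|$ exceeds $1/8$, with $\tau=\infty$ if there is none. Before $\tau$ we have $I/2\preceq\Gamma_t\preceq2I$. One arrival changes $\Gamma_t$ by at most $R/r\le1/4$ in norm. Hence all the Gaussians below have covariance at least $I/4$.

Both $S_t$ and $S'_t$ are nondecreasing in the semidefinite order. If both deviations are at most $1/16$ at the times $1/16,2/16,\dots,1$, it follows that $\tau=\infty$. With $C_1\ge768$, Lemma A.2 gives
$$\mathbb P(\tau\le1)\le64\,d\,e^{-L}.$$
This proves the claim about $\hat C$.

*Cancellation.* Between arrivals, the density of $\nu_t$ is differentiable in $L^1$, with bounded derivative before $\tau$. Compensating the jumps (Dynkin's formula) gives, for each Borel set $E$,
$$\mathbb E\,\nu_{\tau\wedge1}(E)-\nu_0(E)=\mathbb E\int_0^{\tau\wedge1}\Lambda_t(E)\,dt.\tag{4}$$
Here $\Lambda_t$ is the finite signed measure
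$$\begin{aligned}\Lambda_t={}&\partial_t\nu_t+n\,\mathbb E_X\Big[\mathcal N\big(\mu_t,\Gamma_t+\tfrac\sigma nXX^T\big)-\nu_t\Big]\\&+r\,\mathbb E_{X,y}\Big[\int\mathcal N\big(\mu_t+\tfrac{z}{2\sqrt r}X,\ \Gamma_t-\tfrac1{4r}XX^T\big)\,\bar q_y(z)\,dz-\nu_t\Big].\end{aligned}$$
Let $\Lambda_t^\circ$ be the same expression with $q_y$ in place of $\bar q_y$. Writing $u=\langle X,\xi\rangle$, its Fourier transform at $\xi$ is
$$\hat\nu_t(\xi)\;\mathbb E_{X,y}\Big[-iyu+\frac{\sigma u^2}2+n\big(e^{-\sigma u^2/2n}-1\big)+r\Big(e^{u^2/8r}\,\hat q_y\big(\tfrac u{2\sqrt r}\big)-1\Big)\Big].$$
The bracket vanishes identically by Lemma A.1(i), so $\Lambda^\circ_t=0$. Lemma A.1(ii) then gives
$$|\Lambda_t(E)|\le r\sup_{y^2\le R}\|\bar q_y-q_y\|_1\le Cre^{-L}.$$

On $\{\tau=\infty\}$, the conditional law of the output is $\nu_{\tau\wedge1}$. By (4), the total variation error is at most
$$Cre^{-L}+64de^{-L}+e^{-r/3},$$
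which is at most $\delta$ once $C_0$ is large enough. ∎

**Proof of Theorem 4.1.** Put $M=B^TA^TAB$, and let $a_i^T$ be the rows of $A$.

*Preprocessing.* As in Drineas et al. (2012), multiply $AB$ on the right by a Gaussian matrix with $O(\log(N/\delta))$ columns, applying $B$ first. The rescaled squared row norms $w_i$ satisfy
$$|B^Ta_i|^2\le w_i\le2|B^Ta_i|^2\quad\text{for all }i$$
with probability at least $1-\delta/2$. Condition on such weights.

Let $X=B^Ta_i/\sqrt{p_i}$ with probability $p_i=w_i/\sum_jw_j$. An index can be drawn in time $O(\log N)$. We have
$$\mathbb EXX^T=M,\qquad|X|^2\le\sum_jw_j\le2\operatorname{tr}M\le2d.$$
It suffices to sample from $\mathcal N(0,M)$ and multiply by $B^{-T}$, or to sample from $\mathcal N(0,M^{-1})$ and multiply by $B$. We generate the $m$ draws independently, each with error at most $\delta/2m$.

*Covariance.* Apply CorSamp with $y=0$, $\Sigma_0=0$, $\sigma=1$, $R=4d$ and error $\eta$. It samples $\tilde O(d)$ rows. Computing $\hat b$, or multiplying a vector by $\hat C$, costs $O(s)$ per sampled row and at most two applications of $B$ or $B^T$.

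Except with probability $\eta$, the spectrum of $\hat C$ lies in $[1/4,3]$. On this interval the Taylor series of $\sqrt x$ around $2$ converges geometrically. Its truncation $p$ at degree $O(\log(d/\eta))$ therefore satisfies $|p(x)^2/x-1|\le\eta/\sqrt d$.

We output $\hat b+p(\hat C)g$ with $g\sim\mathcal N(0,I)$, without testing $\hat C$ for positivity. By Theorem 3.1 and Lemma A.3(i), the error is $O(\eta)$. The cost is $\tilde O(ds+T)$. Take $\eta=c\delta/m$.

*Inverse covariance.* Consider the ideal recursion
$$z_0=0,\qquad z_{j+1}=z_j+\mathcal N(-Mz_j,\ 2I-M).$$
By induction, $z_j\sim\mathcal N\big(0,M^{-1}(I-(I-M)^{2j})\big)$. Since $\|I-M\|\le1/2$, Lemma A.3(i) shows that $z_J$ is within $\delta/8m$ of $\mathcal N(0,M^{-1})$ for some $J=O(\log(md/\delta))$.

Implement each increment by CorSamp with $y=-\langle X,z_j\rangle$, $\Sigma_0=2I$ and $\sigma=-1$. Assumption (A.1) holds because $M\preceq I\preceq2I-M$. Also $X^T\Gamma^{-1}X\le2d$.

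In the ideal recursion, $\langle X,z_j\rangle$ is centered Gaussian with variance at most $4d$ for each of the $N$ possible values of $X$. Thus (A.2) holds at every step with $R=Cd\log(NJm/\delta)$, except with probability $\delta/8m$. The implementation stops if it encounters a label with $y^2>R$.

The spectrum of $\hat C$ again lies in $[1/4,3]$ except with probability $\eta$, so the same polynomial applies. All labels in a step are computed from the single vector $Bz_j$. Taking $\eta=c\delta/(mJ)$ and applying Lemma A.3(ii) finishes the proof. ∎

**Proof of Theorem 4.2.** Cohen (2016) gives a random matrix $\Pi$ with $O(d\log(d/\delta))$ rows and $O(\log(d/\delta))$ nonzero entries per column such that
$$\tfrac34A^TA\preceq(\Pi A)^T\Pi A\preceq\tfrac54A^TA$$
with probability at least $1-\delta/2$. Compute a Cholesky factorization $U^TU=\frac43(\Pi A)^T\Pi A$ and set $B=U^{-1}$. This takes time $\tilde O(\mathrm{nnz}(A)+d^\omega)$. On the event above, $\frac35I\preceq B^TA^TAB\preceq I$.

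Run the $m$ draws of Theorem 4.1 side by side, with total error $\delta/2$. The operations on sampled rows cost $\tilde O(mds)$. The preconditioner applications form $\tilde O(1)$ products of a $d\times d$ matrix with a $d\times m$ matrix. Each product costs $O((m+d)d^{\omega-1})$. ∎

**Proof of Theorem 5.1.** Let $J=\lceil C\log(md/\delta)\rceil$.

*Whitening.* Form the empirical second moment $\hat M$ from $O(R\sqrt m\,J)$ samples. For a fresh $X$, put $\hat W=\hat M^{-1/2}X$ and write $\mathbb E\hat W\hat W^T=I+\Delta$. By Lemma A.2, $\|\Delta\|\le m^{-1/4}/8$ with probability at least $1-\delta/4$. Condition on such an $\hat M$.

Then $|\hat W|^2\le2R$ and $\|\Delta\|_F^2\le R/\sqrt m$. Splitting the second moment into a variance and a squared mean gives, for every $H\in\mathbb R^{d\times d}$,
$$\mathbb E\langle H,\hat W\hat W^T-I\rangle^2\le\kappa'\|H\|_F^2,\qquad\kappa'=2\kappa+R/\sqrt m.\tag{5}$$

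*An ideal recursion.* Put $D=4\Delta$, so that $\|D\|\le1/2$, and let $v=1/(4J)$. Define coefficients $c_j$ by
$$\sum_{j\ge0}c_jx^j=\Big(1+\frac x4-v\sum_{j<J}x^{2j}\Big)^{1/2}.$$
The polynomial inside the root differs from $1$ by a polynomial whose coefficients have absolute sum at most $1/2$. The binomial series therefore gives $\sum_j|c_j|\le2$.

Let $G_0,Z_0,\dots,Z_{J-1}$ be independent standard Gaussian $d\times m$ matrices. Set
$$Y_J=0,\qquad Y_j=c_jG_0+DY_{j+1}+\sqrt v\,Z_j\quad(j=J-1,\dots,0).$$
The columns of $Y_0$ are independent centered Gaussians with covariance
$$\Big(\sum_{j<J}c_jD^j\Big)^2+v\sum_{j<J}D^{2j}.$$
This matrix is within $O(2^{-J})$ of $I+\Delta$ in operator norm. By Lemma A.3(i), the columns of $\hat M^{1/2}Y_0$ are jointly within $\delta/4$ of the target.

Every $Y_j$ has independent, identically distributed Gaussian columns with covariance at most $5I$. Since $m\ge d$, the Gaussian operator norm bound gives $\|Y_j\|^2\le F:=CmJ$ for all $j$, except with probability $\delta/4$.

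*Implementing a step.* Fix $Y$ with $\|Y\|^2\le F$, and regard $V=4(\hat W\hat W^T-I)Y$ as a vector in $\mathbb R^{dm}$. Its mean is $DY$. By (5) and the bound $\|\hat W\hat W^T-I\|_F\le3R$,
$$\mathbb EVV^T\preceq16\kappa'F\,I,\qquad|V|^2\le144R^2F.$$
Let $b^2=16\kappa'F/v$. Apply CorSamp to the pair $(V/b,\,b)$ with $\sigma=0$ and $\Sigma_0=vI$. Its target is $\mathcal N(DY,vI)$, and (A.1) holds.

The leverage is at most $9R^2/\kappa'\le9R\sqrt m$, and the squared label is $b^2=O(\kappa'mJ^2)$. A step with error $\delta/4J$ therefore uses $\tilde O(\kappa m+R\sqrt m)$ samples. Lemma A.3(ii) completes the proof. ∎

**Proof of Theorem 5.2.** *Part 1.* Put $a=\sqrt{\kappa/4d}$ and $\eta=20/\sqrt{\kappa m}$. Both are at most $1/2$. For $j\in\{0,1\}$, let $X=\sqrt V\,\epsilon$, where $\epsilon$ is uniform on $\{\pm1\}^d$. Independently, $V=1+a$ with probability $1/2+j\eta$, and $V=1-a$ otherwise.

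Then $M=(1+20j/\sqrt{md})I\succeq I$ and $|X|^2\le3d/2$. Moreover,
$$\mathrm{Var}(X^THX)\le a^2(\operatorname{tr}H)^2+\tfrac92\|H\|_F^2\le\kappa\|H\|_F^2.$$
So both laws belong to $\mathcal P(\kappa,2d)$.

Under the two Gaussian targets, the sum of squared entries has variance at most $9md/2$, and its means differ by $20\sqrt{md}$. By Chebyshev's inequality, the targets are at total variation distance at least $0.9$. The laws of the $n$ input samples must then be at distance at least $0.7$. Their relative entropy is at most $4n\eta^2$, so Pinsker's inequality gives $n\ge c/\eta^2$, as required.

*Part 2.* For $m>d^2$ the claim follows from Part 1, so assume $d\le m\le d^2$. Suppose that $n=\lfloor c\,d\sqrt{m/\log d}\rfloor$ samples suffice, for a small constant $c$. For large $d$ we have $d\le n\le d^2$. Below, $o(1)$ refers to $d\to\infty$.

At least half of all symmetric $d\times d$ sign matrices have norm at most $C\sqrt d$. A greedy Hamming packing among them gives a set $\Theta$ with $\log|\Theta|\ge c_0d^2$ and $\|\theta-\theta'\|_F^2\ge d^2/4$ for distinct members.

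Let $\theta$ be uniform on $\Theta$, and put $\Sigma_\theta=I+\gamma\theta$ with $\gamma=c_1/\sqrt n$. For small $c_1$ we have $\|\gamma\theta\|\le1/2$. The mutual information between $\theta$ and $n$ independent $\mathcal N(0,\Sigma_\theta)$ samples $X_{1:n}$ is then at most $n\gamma^2d^2/2$.

Let $\theta'=\psi(X_{1:n},U)$ be a draw from the posterior of $\theta$, using independent randomness $U$. For small $c_1$, Fano's inequality gives $\mathbb P(\theta'\ne\theta)\ge3/4$.

Given $\theta$, draw a pool of $N=d^{20}$ independent $\mathcal N(0,\Sigma_\theta)$ vectors, and let $P$ be the uniform law on the pool. After whitening by $\Sigma_\theta$, the following hold with probability $1-o(1)$:

- All squared norms are at most $3d/2$, by the chi-square tail bound.
- All empirical moments of order at most four are within $d^{-6}$ of their Gaussian values, by Chebyshev's inequality and a union bound.

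On this event $P\in\mathcal P(6,2d)$, and its Gaussian target is within $o(1)$ of $\mathcal N(0,\Sigma_\theta)^{\otimes m}$ by Lemma A.3(i).

Run the algorithm on $P$ and call the output $Y\in\mathbb R^{m\times d}$. Sampling pool indices without replacement changes probabilities by at most $n^2/N=o(1)$. Under that sampling scheme, the inputs given $\theta$ are exactly independent Gaussians. Hence the law of $(\theta,\theta',Y)$ is invariant under swapping $\theta$ and $\theta'$. Now
$$\langle\theta-\theta',Y^TY-m\Sigma_\theta\rangle=\Big\langle\theta-\theta',\,Y^TY-m\frac{\Sigma_\theta+\Sigma_{\theta'}}2\Big\rangle-\frac{m\gamma}2\|\theta-\theta'\|_F^2.$$
The first term on the right changes sign under the swap. Therefore, with probability at least $3/8-o(1)$, the output belongs to
$$E=\Big\{Y:\ \big\langle\theta-\psi(x,U),\,Y^TY-m\Sigma_\theta\big\rangle\le-\tfrac18m\gamma d^2\ \text{ for some $n$-tuple $x$ from the pool}\Big\}.$$

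The set $E$ depends only on $\theta$, the pool and $U$. Fix these. For a standard Gaussian vector $g$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\big(|g^TQg-\operatorname{tr}Q|\ge t\big)\le2\exp\big(-c'\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$
Under $\mathcal N(0,\Sigma_\theta)^{\otimes m}$, each tuple gives a quadratic form with $\|Q\|_F^2\le Cmd^2$ and $\|Q\|\le C\sqrt d$. Since $\gamma\sqrt d\le1$, a union bound shows that the Gaussian probability of $E$ is at most
$$2N^ne^{-c''m\gamma^2d^2}=2\exp\big(20n\log d-c''c_1^2md^2/n\big).$$
This is $o(1)$ when $c$ is small enough. The accuracy of the algorithm then gives $\mathbb P(Y\in E)\le1/10+o(1)$, a contradiction. ∎

### A.2 Proof of Propositions

**Proof of Proposition 3.1.** Let $T$ be the sum of the cosines of all $md$ entries. Under the Gaussian law, its mean is $md\,e^{-1/2}$ and its variance is at most $md$.

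In one row of $Y$, let $k_a$ count the draws of $\sqrt d\,e_a$, and put $h=d/2k\le1/2$. Given the counts, the entries are independent $\mathcal N(0,2hk_a)$. Thus each entry $Y_a$ satisfies
$$\mathbb E\cos Y_a=\Big(1-\frac{1-e^{-h}}d\Big)^k\ge\exp\Big(-\frac12+\frac d{24k}\Big).$$
Here we used $1-e^{-h}\le h-h^2/3$, the bound $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$, and $d\ge6$. The two means of $T$ therefore differ by at least $md^2/40k$.

The conditional variance of one row's contribution is at most $d$. Its conditional mean, $\sum_ae^{-hk_a}$, changes by at most $h$ when one draw is changed. By the Efron–Stein inequality, this mean has variance at most $kh^2\le d/4$. Hence $\mathrm{Var}\,T\le2md$.

Apply Chebyshev's inequality at the midpoint of the two means. The total variation distance exceeds $1/2$ unless $md^2/40k\le\sqrt{32md}$. ∎

### A.3 Proof of Lemmas

**Lemma A.1 (The multiplier).** *Let $y^2\le R$ and $\hat q_y(w)=\int e^{iwz}q_y(z)\,dz$.*

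*(i) For every real $u$,*
$$n\big(e^{-\sigma u^2/2n}-1\big)+r\Big(e^{u^2/8r}\,\hat q_y\big(\tfrac u{2\sqrt r}\big)-1\Big)=iyu-\frac{\sigma u^2}2.$$

*(ii) We have $0\le q_y(z)\le2\varphi_1(z)$ for $|z|\le2\sqrt L$, and $\|\bar q_y-q_y\|_1\le Ce^{-L}$.*

*Proof.* Transforming (2) term by term gives
$$\hat q_y(w)=e^{-w^2/2}\Big[1+\frac{2iyw}{\sqrt r}-\frac nr\Big(e^{-\varepsilon w^2/2}-1+\frac{\varepsilon w^2}2\Big)\Big].$$
At $w=u/(2\sqrt r)$ we have $\varepsilon w^2=\sigma u^2/n$, which proves (i). Taking $w=0$ shows that $\int q_y=1$.

The bracket in (2) is the first-order Taylor remainder of $v\mapsto\varphi_v(z)$ at $v=1$. Also,
$$\partial_v^2\varphi_v(z)=\frac{z^4/v^2-6z^2/v+3}{4v^2}\,\varphi_v(z),\qquad\frac nr\varepsilon^2\le\frac{16}{C_2L^2},\qquad|\varepsilon|\le\frac4{C_2L^2}.$$
For $|z|\le2\sqrt L$ and $|v-1|\le|\varepsilon|$, we have $\varphi_v(z)\le2\varphi_1(z)$, and the polynomial factor is $O(L^2)$. For large $C_2$, the second term of (2) is therefore at most $\varphi_1(z)/2$ in absolute value. On the same interval, $|2yz/\sqrt r|\le4/\sqrt{C_1}\le1/2$. This proves the pointwise bounds.

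The same formulas give $|q_y(z)|\le Ce^{-z^2/4}$ on the whole line. Consequently,
$$\|\bar q_y-q_y\|_1\le2\int_{|z|>2\sqrt L}|q_y(z)|\,dz\le Ce^{-L}.\qquad∎$$

**Lemma A.2 (Empirical second moments).** *Suppose $|X|^2\le R$ and $M\preceq I$. Let $K\sim\mathrm{Poisson}(\rho t)$ be independent of the samples, with $t\le1$. Alternatively, let $K=\rho$ be a fixed integer and $t=1$. For $0<x\le1$,*
$$\mathbb P\Big(\Big\|\frac1\rho\sum_{i\le K}X_iX_i^T-tM\Big\|>x\Big)\le2d\,e^{-\rho x^2/3R}.$$

*Proof.* Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le b$ and $\|\sum\mathbb EZ_i^2\|\le v$. The matrix Bernstein inequality (Tropp, 2012) states that
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
For fixed $K$, apply it with $b=v=R/\rho$. For Poisson $K$, take $k$ summands, each retained independently with probability $\rho t/k$. The same values of $b$ and $v$ apply, and the number retained converges to $K$ in total variation as $k\to\infty$. ∎

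**Lemma A.3 (Two comparisons).**

*(i) If $E=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}-I$ satisfies $\|E\|\le1/2$, then*
$$D_{\rm TV}\big(\mathcal N(b,\Sigma_1)^{\otimes m},\mathcal N(b,\Sigma_2)^{\otimes m}\big)\le\sqrt m\,\|E\|_F.$$

*(ii) Suppose two $J$-step recursions have the same initial law, and their transition kernels are within total variation distance $\eta$ outside a set of bad states. Then their paths are within $J\eta+p$, where $p$ is the probability that the first recursion visits a bad state.*

*Proof.* For (i), let $e_a$ be the eigenvalues of $E$. The relative entropy is
$$\frac m2\sum_a\big(e_a-\log(1+e_a)\big)\le\frac m2\|E\|_F^2,$$
and Pinsker's inequality gives the claim.

For (ii), couple each transition maximally for as long as the paths agree and the current state is not bad. The paths can differ only if the first recursion visits a bad state or one of these $J$ couplings fails. ∎
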